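\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}

\title{Minimax Rates for Filtering with Unmodeled Dynamics and Rapidly Switching Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning-based model predictive control (LBMPC) needs state estimates for a system whose dynamics are partly unknown. The filter that Aswani, Gonzalez, Sastry, and Tomlin proposed for this purpose requires each input to be held for many measurement periods. This note determines what is possible without that requirement. We consider an unknown bounded vector field with $r$ bounded derivatives, bounded zero-mean measurement noise, a small sampling period $T_s$, and known inputs that are chosen by arbitrary feedback from a set of dimension $d$ and held for $k\le 1/T_s$ samples. For a measured output, the minimax root-mean-square error over the control instants of any horizon of length at least one has the exact order
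\[
T_s^{\frac{r+1}{2r+3}}+\min\Big\{k^{-1/2},\;T_s^{\frac{r+d+1}{2r+3d+3}}\Big\}.
\]
The constants do not depend on the number of states, no excitation is needed, and the optimal filter is a weighted sum of measurements. When $k=1$, this rate is polynomially faster than the rate $T_s^{1/3}$ that is optimal for filters that ignore the input. For $k=1$, a unit horizon, and a known initial output, we also find the minimax exponent of every moment of the error.
\end{abstract}

\section{Introduction}

This note concerns the filtering problem posed in \cite{aswani2012} for learning-based model predictive control (LBMPC) \cite{aswani2013}. The trajectory of a controlled ordinary differential equation (ODE) can have a corner whenever the input changes. The remark after Lemma 1 of \cite{aswani2012} concludes that local polynomial regression (LPR) of positive order then has no guarantee, and the remedy adopted there is to take $k$ measurements during each hold period $T_u$. Theorem 2 of \cite{aswani2012} gives the rate $k^{-(r+1)/(2r+3)}$ for fixed $T_u$ and $k\to\infty$. Under that scheme the controller must run much more slowly than the sensor. We ask how much accuracy is necessarily lost when it does not.

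The system has state $x\in\mathbb{R}^p$, input $u\in\U\subseteq[0,1]^m$, and dynamics
\begin{equation}
\label{eqn:model}
\dot x=f(x,u),\qquad y=c'x,\qquad \|c\|=1,\qquad |y(0)|\le L.
\end{equation}
The vector field $f$, which stands for $A_cx+B_cu+g_c(x,u)$ in \cite{aswani2012}, is unknown, and so is $x(0)$. Fix an integer $r\ge1$. We call $f$ \emph{admissible} if it is $C^r$ on $\mathbb{R}^p\times[0,1]^m$ and its derivatives of orders $0,\ldots,r$ have Euclidean operator norm at most $L$. (Our upper bounds use these inequalities only on $\{x(t)\}\times[0,1]^m$, so they cover a nominal linear part when the state stays in a bounded set.) We estimate the measured output $y$. If all states are measured, the filter is applied to each coordinate.

The input equals $u_j$ on $[jT_u,(j+1)T_u)$, where $T_u=kT_s\le1$ and $k$ is a positive integer. The horizon is $T=nT_u=NT_s\ge1$, and the measurements are
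\begin{equation}
\xi_i=y_i+\epsilon_i,\qquad y_i=y(iT_s),\qquad i=1,\ldots,N.
\end{equation}
The noise is adapted to a filtration $(\mathcal{F}_i)$, with $\E[\epsilon_i|\mathcal{F}_{i-1}]=0$ and $|\epsilon_i|\le\sigma$. Each $u_j$ is $\mathcal{F}_{jk}$-measurable. This allows any feedback law, and it makes $y_i$ measurable with respect to $\mathcal{F}_{i-1}$. A \emph{filter} computes $\hat y_i$ from $\xi_1,\ldots,\xi_i$ and the input on $[0,iT_s)$.

The set $\U$ is compact and has at least two points. We assume that it has dimension $d$, in the sense that it meets $\asymp2^{d\ell}$ dyadic cubes of side $2^{-\ell}$ for all $\ell\ge0$. Thus $d=m$ for a polytope with nonempty interior, and $d=0$ exactly when $\U$ is finite. All results also hold in the \emph{affine case}, in which $f$ is known to be affine in $u$. In that case we set $d=0$ regardless of $\U$.

For $q\ge1$, the minimax risk at the control instants is
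\begin{equation}
\R_q=\inf\,\sup\Big(\frac1n\sum_{j=1}^n\E|\hat y_{jk}-y_{jk}|^q\Big)^{1/q},
\end{equation}
where the infimum is over filters and the supremum is over all systems, inputs, and noises described above. We use two variants of $\R_2$. In $\R_{\rm end}$ the average is replaced by its last term, and in $\R_{\rm blind}$ the filter may not use the values of the input. The constants in $\lesssim$ and $\asymp$, and those denoted by $C$, depend only on $r,m,\U,L,\sigma,q$. We assume throughout that $T_s$ is smaller than such a constant. With
\begin{equation}
\alpha_d=\frac{r+d+1}{2r+3d+3}\in\Big(\frac13,\ \frac{r+1}{2r+3}\Big],
\end{equation}
our main results are
\begin{align}
\R_2&\asymp T_s^{\alpha_0}+\min\{k^{-1/2},T_s^{\alpha_d}\},\label{eqn:main}\\
\R_{\rm end}\asymp\R_{\rm blind}&\asymp T_s^{\alpha_0}+\min\{k^{-1/2},T_s^{1/3}\}.\label{eqn:end}
\end{align}
Section \ref{section:limits} proves the lower bounds, and Section \ref{section:filter} constructs filters that attain them. Section \ref{section:moments} treats $k=1$, $T=1$, and $y(0)=0$. It shows that $\R_q\asymp T_s^{\alpha_d}$ for $q<2+3(d+1)/r$, and that this rate is impossible for $q>2+3(d+1)/r$.

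The exponent $\alpha_0$ is the classical one for a signal with $r+1$ derivatives \cite{stone1982}, and Kalman-type filters attain the optimal rates for smooth signals \cite{chow1997}. Under rapid switching $y$ is only Lipschitz, and that theory gives the exponent $1/3$. Minimax rates for the vector field of an autonomous ODE were found in \cite{schotz2024,schotzsiebel2024}; they require the data to cover the region of interest and deteriorate with $p$. Regression on iterated integrals (signatures) of an input is analyzed in \cite{bleistein2023,horvath2026,bayer2026}, where the task is to learn a functional from a sample of paths. Linear lifting is used in \cite{dogariu2025} to predict nonexpansive autonomous systems. To our knowledge, neither the exponent $\alpha_d$ nor the dependence on $k$ in (\ref{eqn:main}) has been obtained before.

\section{Limitations on Filtering with Switched Inputs}
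\label{section:limits}

We begin with the negative results. All examples in this section have $p=1$, $y=x$, $x(0)=0$, and deterministic inputs. The noise is independent, with density $\sigma^{-1}\cos^2(\pi\epsilon/2\sigma)$ on $[-\sigma,\sigma]$. The tool is the following form of Assouad's lemma \cite{tsybakov2009}.

\begin{lemma}
\label{lemma:assouad}
Let $y^\theta\in\mathbb{R}^N$ be indexed by binary vectors $\theta=(\theta_\mu)$, and let $\mathcal{S}_\mu\subseteq\{1,\ldots,N\}$ be disjoint sets with union $\mathcal{S}$. Suppose that flipping $\theta_\mu$ always changes $y^\theta$ by at most $\sigma/\pi$ in Euclidean norm, and changes $y_i^\theta$ by at least $\Delta$ for every $i\in\mathcal{S}_\mu$. Then every function $\hat y$ of $\xi=y^\theta+\epsilon$ satisfies
\[
\max_\theta\sum_{i\in\mathcal{S}}\E|\hat y_i-y_i^\theta|^q\ge\tfrac14|\mathcal{S}|(\Delta/2)^q .
\]
\end{lemma}

\begin{proof}
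The square root of the noise density is absolutely continuous, and its derivative has $L^2$ norm $\pi/2\sigma$. A shift by $a$ therefore has squared Hellinger distance at most $(\pi a/2\sigma)^2$. Squared Hellinger distance is subadditive over products, so a flip changes the law of $\xi$ by at most $1/2$ in Hellinger distance, and hence in total variation. If $i\in\mathcal{S}_\mu$ and two vectors differ only in $\theta_\mu$, their probabilities of an error of at least $\Delta/2$ at $i$ thus sum to at least $1/2$. Average over $\theta$ and sum over $i$.
\end{proof}

The idea behind the first theorem is that the state needs time of order $\delta$ to cross a cell of width $\delta$. In that time the controller can try $\delta^{-d}$ inputs, each of which has its own unknown effect of size $\delta^r$ on the velocity.

\begin{theorem}
\label{theorem:lower}
For every $q\ge1$, we have $\R_q\gtrsim T_s^{\alpha_0}+\min\{k^{-1/2},T_s^{\alpha_d}\}$.
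\end{theorem}

\begin{proof}
Fix a smooth $\psi:\mathbb{R}\to[0,1]$ that equals one on $[-1,1]$ and has support in $(-2,2)$. Let $v=L/2$ and $h=T_s^{1/(2r+3)}$, and let $\eta\in(0,1]$ be a small constant.

\emph{First example.} Let $\Lambda$ be the least multiple of $T_u$ that is at least $4h$, and let $s_\mu=\mu\Lambda$ for $1\le\mu\le\lfloor T/\Lambda\rfloor$. Note that $\Lambda\le T$. Use a constant input, and define
\[
G_\theta(s)=s-\eta h^{r+1}\sum_\mu\theta_\mu\psi\Big(\frac{s-s_\mu}{h}\Big),\qquad f_\theta(x,u)=\frac{v}{G_\theta'(x/v)} .
\]
The derivatives of $G_\theta'-1$ of orders $0,\ldots,r$ are $O(\eta)$, so $f_\theta$ is admissible for small $\eta$. The solution is $x(t)=vG_\theta^{-1}(t)$. Flipping $\theta_\mu$ changes it only for $|t-s_\mu|<2h$. The change is at most $\Delta=v\eta h^{r+1}$, with equality on $[s_\mu-h,s_\mu]$. Its squared norm over the samples is at most $5h\Delta^2/T_s=5v^2\eta^2$.

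Let $\mathcal{S}_\mu$ index the control instants in $[s_\mu-h,s_\mu]$. Then $|\mathcal{S}_\mu|=1+\lfloor h/T_u\rfloor\ge\Lambda/4T_u$, and so $|\mathcal{S}|\ge n/8$. Lemma \ref{lemma:assouad} gives $\R_q\gtrsim h^{r+1}=T_s^{\alpha_0}$. This proves the theorem if $d=0$. It also does so if $T_u>h$, because then $k^{-1/2}<T_s^{\alpha_0}$.

\emph{Second example.} Suppose $d>0$ and $T_u\le h$. Let $\tau$ be the least multiple of $T_u$ that is at least $T_s^{1-2\alpha_d}=T_s^{(d+1)/(2r+3d+3)}$, and set
\[
\delta=\tau^{1/(d+1)},\qquad a=\eta\sqrt{T_s/\tau^3}.
\]
The lower bound on $\tau$ gives $a\le\eta\delta^r$. Also $\tau\le2h$, so $\delta$ is small. Since $\U$ has dimension $d$, it contains points $b_0,b_1^\pm,\ldots,b_M^\pm$ at mutual distances at least $4\delta$, where $\delta^{-d}\lesssim M\le\delta^{-d}/2$.

Now let $\Lambda\in[4\delta,5\delta]$ be a multiple of $T_u$, and let $s_\mu=\mu\Lambda$ for $0\le\mu<\lfloor T/\Lambda\rfloor$. Starting at each $s_\mu$, apply the inputs $b_1^+,b_1^-,\ldots,b_M^+,b_M^-$ for time $\tau$ each. This sweep lasts $2M\tau\le\delta$. Apply $b_0$ at all other times. Define
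\[
f_\theta(x,u)=v+a\sum_{\mu,l}\theta_{\mu l}\,\psi\Big(\frac{x/v-s_\mu}{\delta}\Big)\bigg[\psi\Big(\frac{\|u-b_l^+\|}{\delta}\Big)-\psi\Big(\frac{\|u-b_l^-\|}{\delta}\Big)\bigg].
\]
The summands have disjoint supports and $a\le\eta\delta^r$. For small $\eta$, it follows that $f_\theta$ is admissible and $a\le v$.

The solution is $vt$ plus one triangular pulse for each $\theta_{\mu l}=1$, which rises with slope $a$ under $b_l^+$ and returns to zero under $b_l^-$. Indeed, this function is nondecreasing and equals $vt$ at both ends of each sweep. During the $\mu$-th sweep it therefore keeps $x/v$ in $[s_\mu,s_\mu+\delta]$, where the first factor $\psi$ equals one, and so it solves the ODE.

A flip changes at most $2\tau/T_s$ samples, each by at most $a\tau$, so the squared norm of the change is at most $2\eta^2$. Let $\mathcal{S}_{\mu l}$ index the control instants within $\tau/2$ of the peak of the pulse. There are at least $\tau/T_u$ of them, and we can take $\Delta=a\tau/2$. Hence $|\mathcal{S}|\ge\lfloor T/\Lambda\rfloor M\tau/T_u\gtrsim n$, and Lemma \ref{lemma:assouad} gives $\R_q\gtrsim\sqrt{T_s/\tau}\gtrsim\min\{k^{-1/2},T_s^{\alpha_d}\}$.
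\end{proof}

Stronger limitations hold at a prescribed instant, and for filters that ignore the input.

\begin{theorem}
\label{theorem:end}
Both $\R_{\rm end}$ and $\R_{\rm blind}$ are $\gtrsim T_s^{\alpha_0}+\min\{k^{-1/2},T_s^{1/3}\}$.
\end{theorem}

\begin{proof}
The first example above gives the term $T_s^{\alpha_0}$; for $\R_{\rm end}$, use the single center $s_1=T$. We may therefore assume $T_u\le h$. Let $\tau$ be the least multiple of $T_u$ that is at least $T_s^{1/3}$, and let $a=\eta\sqrt{T_s/\tau^3}\le\eta$. Then $a\tau\asymp\min\{k^{-1/2},T_s^{1/3}\}$. Fix distinct $b_0,b_1\in\U$ and an affine function $\lambda$ with $\lambda(b_0)=0$ and $\lambda(b_1)=1$.

For $\R_{\rm end}$, take $f_\theta=\theta a\lambda(u)$ with $\theta\in\{0,1\}$, and switch from $b_0$ to $b_1$ at time $T-\tau$. The solution is
\begin{equation}
\label{eqn:ramp}
x(t)=\theta a(t-T+\tau)_+ .
\end{equation}
The flip has squared norm at most $\eta^2$, and Lemma \ref{lemma:assouad} applies with $\mathcal{S}=\{N\}$ and $\Delta=a\tau$.

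For $\R_{\rm blind}$, take $f=a(2\lambda(u)-1)$. On the $\mu$-th complete block of length $2\tau$, apply $b_0$ and $b_1$ for time $\tau$ each, in an order determined by $\theta_\mu$. Apply $b_0$ in the remaining time. A flip reverses the sign of one triangular pulse and has squared norm at most $8\eta^2$. Lemma \ref{lemma:assouad} applies to the control instants within $\tau/2$ of the peaks, with $|\mathcal{S}|\ge n/4$ and $\Delta=a\tau$.
\end{proof}

\begin{remark}
Theorem \ref{theorem:end} justifies the caution about LPR in \cite{aswani2012}: when $k=1$, no smoothing of the measurements alone has a better worst-case rate than a moving average. Only the second example in Theorem \ref{theorem:lower} uses a vector field that is not affine in $u$.
\end{remark}

\section{Nonparametric Filtering without Oversampling}
\label{section:filter}

To make use of the input, we embed (\ref{eqn:model}) in a \emph{known} linear time-varying system with a bounded disturbance. The new coordinates are iterated Lie derivatives of the output, as in Chen--Fliess series and bilinear approximation \cite{fliess1981,krener1975}. The difficulty is their number. Resolving $u$ at scale $\delta$ takes $\delta^{-d}$ basis functions, and an expansion of order $r$ in them has $\delta^{-rd}$ terms. The next lemma shows that $O(\delta^{-d})$ terms suffice. Its truncation rule adapts the tilted index sets that remove logarithmic factors from sparse grids \cite{bungartz2004}.

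\begin{lemma}
\label{lemma:lift}
Let $J\ge0$ be an integer, and set $\delta=2^{-J}$, $\tau=\delta^{d+1}$, and $\rho=\delta^r\tau$. There are a tree $\W$ with root $\varnothing$ and depth at most $r$, weights $\gamma_w>0$, and matrices $A(u)$ indexed by $\W$, none of which depends on the system, with the following properties. The entry $A_{ww'}(u)$ is zero unless $w'$ is a child of $w$, and
\begin{equation}
\label{eqn:sizes}
|\W|\lesssim\delta^{-d},\qquad\gamma_\varnothing=\frac1\tau,\qquad\sum_w\gamma_w\lesssim\frac1\tau,\qquad\sum_{w'}|A_{ww'}(u)|\lesssim\gamma_w .
\end{equation}
Moreover, every admissible system has a function $z(x)\in\mathbb{R}^\W$ such that, along each trajectory,
\begin{equation}
\label{eqn:lift}
\dot z=A(u)z+\nu,\qquad y=\rho z_\varnothing,\qquad|\nu_w(t)|\lesssim\gamma_w,\qquad|z_w(x(0))|\lesssim1/\rho .
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $d>0$.

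\emph{Expansion in the input.} Partition $[0,1]^m$ into nested dyadic cubes. Let $I_\ell$ interpolate on each cube of side $2^{-\ell}$ by a polynomial of degree $r$ in each variable, using equally spaced nodes, and let $I_{-1}=0$. The function $D_x^jf(x,\cdot)$ has $r-j$ bounded derivatives. Since $I_\ell$ is uniformly bounded and reproduces polynomials of degree $r$, Taylor's theorem gives
\begin{equation}
\label{eqn:interp}
\|D_x^jf-I_\ell D_x^jf\|\lesssim2^{-(r-j)\ell},\qquad0\le j\le r.
\end{equation}
A \emph{letter} $a$ of level $\ell(a)=\ell$ is a cube of side $2^{-\ell}$ that meets $\U$, together with one of its nodes. Let $\phi_a$ equal the Lagrange polynomial of this node on the cube and zero elsewhere. Expanding the polynomial $(I_\ell-I_{\ell-1})f(x,\cdot)$ in the Lagrange basis of each cube gives
\[
I_\ell f(x,u)=\sum_{\ell(a)\le\ell}\phi_a(u)f_a(x),\qquad u\in\U.
\]
Each $f_a(x)$ is a fixed linear combination of values of $f(x,\cdot)$, so forming it commutes with $D_x$. By (\ref{eqn:interp}) and the definition of $d$,
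\begin{equation}
\label{eqn:letters}
\|D^jf_a\|\lesssim2^{-(r-j)\ell(a)}\quad(0\le j\le r),\qquad\sum_{\ell(a)=\ell}|\phi_a(u)|\lesssim1,\qquad\#\{a:\ell(a)=\ell\}\lesssim2^{d\ell}.
\end{equation}

\emph{The tree.} For a nonempty word $w=a_1\cdots a_j$ with levels $\ell_1,\ldots,\ell_j$, write $|w|=j$ and
\[
s=J-\ell_1,\qquad b=\ell_2+\cdots+\ell_j,\qquad B(s)=\lceil s(r-1)/r\rceil .
\]
Let $\W$ consist of the empty word and the words with $j\le r$, $s\ge0$, and $b\le B(s)$. The children of $w$ are the words $wa$ in $\W$. Every letter that occurs has level at most $J$, because $B(s)\le s\le J$.

For a given $s$, there are $\lesssim2^{d(J-s)}$ choices of the first letter, $\lesssim(1+s)^{r-1}$ choices of the remaining levels, and $\lesssim2^{dB(s)}$ choices of letters with those levels. Therefore
\begin{equation}
\label{eqn:count}
\sum_{w\ne\varnothing}(1+s)^2\lesssim\delta^{-d}\sum_{s\ge0}(1+s)^{r+1}2^{-ds/r}\lesssim\delta^{-d}.
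\end{equation}

\emph{Lie derivatives.} Define $Z_\varnothing(x)=c'x$ and $Z_{wa}(x)=DZ_w(x)f_a(x)$. For $1\le|w|=j\le r$, the product rule shows by induction that $DZ_w$ is a sum of $j!$ terms. Each is a composition of $c'$ with multilinear maps $D^{n_1}f_{a_1},\ldots,D^{n_j}f_{a_j}$, where $n_1+\cdots+n_j=j$. Furthermore $n_1\ge1$, because $DZ_{a_1}=c'Df_{a_1}$. By (\ref{eqn:letters}), such a term has norm $\lesssim\prod_i2^{-(r-n_i)\ell_i}$, with a constant that does not depend on $p$. Using $n_i\le r$ and then $\sum_in_i\ell_i\le\ell_1+(j-1)J$, we obtain the two bounds
\begin{equation}
\label{eqn:dz}
\|DZ_w\|\lesssim1,\qquad\|DZ_w\|\lesssim\delta^{r-j}\,2^{(r-1)s-rb}.
\end{equation}
In particular, $|Z_w|\lesssim1$ for $w\ne\varnothing$. We claim that
\begin{equation}
\label{eqn:rem}
\frac{d}{dt}Z_w(x(t))=\sum_{a:\,wa\in\W}\phi_a(u)Z_{wa}+R_w,\qquad|R_w|\lesssim\delta^{r-|w|}.
\end{equation}
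At the root, $R_\varnothing=c'(f-I_Jf)$, and (\ref{eqn:interp}) applies. If $|w|=r$, then $R_w=DZ_wf$ is bounded. If $1\le|w|=j<r$, then $R_w=DZ_w(f-I_{B(s)-b}f)$, and (\ref{eqn:interp}) and (\ref{eqn:dz}) give $|R_w|\lesssim\delta^{r-j}2^{(r-1)s-rB(s)}\le\delta^{r-j}$.

\emph{Scaling.} Let $\rho_\varnothing=\rho$, and let $\rho_w=\delta^{r+1-|w|}(1+s)^{-2}$ for $w\ne\varnothing$. Set
\[
z_w=Z_w/\rho_w,\qquad A_{w,wa}(u)=\phi_a(u)\rho_{wa}/\rho_w,\qquad\gamma_w=\delta^{r-|w|}/\rho_w .
\]
Then (\ref{eqn:lift}) follows from (\ref{eqn:rem}) and $\rho_w\gtrsim\rho$. We have $\gamma_\varnothing=1/\tau$ and $\gamma_w=(1+s)^2/\delta$ otherwise, so (\ref{eqn:count}) bounds both $|\W|$ and $\sum_w\gamma_w$. By (\ref{eqn:letters}), the absolute row sum of $A(u)$ is $\lesssim\tau^{-1}\sum_s(1+s)^{-2}$ at the root and $\lesssim(1+s)/\delta$ elsewhere. This proves (\ref{eqn:sizes}).

If $d=0$, there is an exact expansion $f=\sum_a\phi_a(u)f_a(x)$ on $\U$ with boundedly many terms. The $\phi_a$ are indicators of points when $\U$ is finite, and they are $1$ and the coordinates of $u$ in the affine case. Let $\W$ contain all words of length at most $r$, and put $s=0$. Then $R_w=0$ for $|w|<r$ and $|R_w|\lesssim1$ for $|w|=r$, and the same scaling applies.
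\end{proof}

\subsection{Filter Design}

Let $J_*$ be the largest integer with $2^{-(2r+3d+3)J_*}\ge T_s$, and apply Lemma \ref{lemma:lift} with $J=J_*$. This choice gives
\begin{equation}
\label{eqn:balance}
\rho^2\asymp T_s/\tau\asymp T_s^{2\alpha_d}.
\end{equation}
Our filter is a Kalman filter for (\ref{eqn:lift}) that treats $\nu$ as white noise of intensity $Q=\mathrm{diag}(\gamma_w)$. Let $A_i$ be the value of $A(u(t))$ on $[(i-1)T_s,iT_s)$, and let $H$ be the row vector with $Hz=\rho z_\varnothing$. Starting from $\hat z_0=0$ and $P_0=\rho^{-2}\mathbb{I}$, compute
\begin{equation}
\label{eqn:kalman}
\begin{aligned}
\hat z_i^-&=e^{T_sA_i}\hat z_{i-1},&P_i^-&=e^{T_sA_i}P_{i-1}e^{T_sA_i'}+\int_0^{T_s}e^{tA_i}Qe^{tA_i'}dt,\\
\hat z_i&=\hat z_i^-+P_iH'(\xi_i-H\hat z_i^-),\quad&P_i^{-1}&=(P_i^-)^{-1}+H'H .
\end{aligned}
\end{equation}

The lifted system need not be observable under a given input, so we do not try to show that $\hat z_i$ is close to $z$. We instead use a Lyapunov function and a log-determinant, in the manner of results on recursive least squares \cite{laiwei1982,azoury2001}.

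\begin{theorem}
\label{theorem:kalman}
For every admissible system, every $k$, and every feedback law, the filter (\ref{eqn:kalman}) satisfies $\frac1N\sum_{i=1}^N\E(H\hat z_i-y_i)^2\lesssim T_s^{2\alpha_d}$.
\end{theorem}

\begin{proof}
Let $e_i=z(x(iT_s))-\hat z_i$ and $V_i=e_i'P_i^{-1}e_i$, and define $e_i^-,V_i^-$ in the same way from $\hat z_i^-,P_i^-$. By (\ref{eqn:lift}), we have $e_i^-=e^{T_sA_i}e_{i-1}+\int_0^{T_s}e^{tA_i}\nu(iT_s-t)\,dt$. For every vector $a$, the Cauchy--Schwarz inequality gives
\[
(a'e_i^-)^2\le(a'P_i^-a)\Big(V_{i-1}+\int_{(i-1)T_s}^{iT_s}\nu'Q^{-1}\nu\,dt\Big).
\]
Taking $a=(P_i^-)^{-1}e_i^-$ and using $\nu'Q^{-1}\nu\lesssim\sum_w\gamma_w$, we get $V_i^-\le V_{i-1}+CT_s/\tau$.

Let $g_i=He_i^-$ and $S_i=HP_i^-H'$, which are $\mathcal{F}_{i-1}$-measurable. Since $e_i=e_i^--P_iH'(g_i+\epsilon_i)$ and $HP_iH'=S_i/(1+S_i)$, direct expansion gives
\[
V_i=V_i^-+\epsilon_i^2-\frac{(g_i+\epsilon_i)^2}{1+S_i},\qquad He_i=\frac{g_i-S_i\epsilon_i}{1+S_i}.
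\]
The cross terms have conditional mean zero, and so
\[
\E(He_i)^2\le\E\frac{g_i^2+\sigma^2S_i}{1+S_i}\le\E V_i^--\E V_i+2\sigma^2\,\E\frac{S_i}{1+S_i}.
\]
Summing over $i$ and using $S/(1+S)\le\log(1+S)$ yields
\begin{equation}
\label{eqn:lyap}
\sum_{i=1}^N\E(He_i)^2\le V_0+CNT_s/\tau+2\sigma^2\,\E\sum_{i=1}^N\log(1+S_i).
\end{equation}

We bound the last sum for every input by means of $\Phi(P)=\log\det(\mathbb{I}+P)$. The time update solves $\dot P=A_iP+PA_i'+Q$ for time $T_s$. Along this flow,
\[
\dot\Phi=2\,\mathrm{tr}\big(A_iP(\mathbb{I}+P)^{-1}\big)+\mathrm{tr}\big((\mathbb{I}+P)^{-1}Q\big)\le2\sum_{w,w'}|[A_i]_{ww'}|+\sum_w\gamma_w\lesssim1/\tau,
\]
because the entries of $P(\mathbb{I}+P)^{-1}$ and $(\mathbb{I}+P)^{-1}$ have modulus at most one. For the measurement update, the rank-one determinant formula gives
\[
\det P_i=\frac{\det P_i^-}{1+S_i},\qquad\det(\mathbb{I}+P_i^{-1})\le(1+\|H\|^2)\det\big(\mathbb{I}+(P_i^-)^{-1}\big).
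\]
Multiplying these shows that $\Phi(P_i)\le\Phi(P_i^-)-\log(1+S_i)+\rho^2$. Since $\Phi\ge0$,
\begin{equation}
\label{eqn:logdet}
\sum_{i=1}^N\log(1+S_i)\le\Phi(P_0)+N(\rho^2+CT_s/\tau).
\end{equation}
Finally, $V_0+\Phi(P_0)\lesssim\delta^{-d}(1+J_*)\lesssim1/\tau\le NT_s/\tau$, because $T\ge1$. The result follows from (\ref{eqn:balance}), (\ref{eqn:lyap}), and (\ref{eqn:logdet}).
\end{proof}

\begin{remark}
The filter has $O(T_s^{-d/(2r+3d+3)})$ states, which is a bounded number when $d=0$. It does not use $p$, $L$, $\sigma$, or $T$. There is no conflict with the observability obstruction in Theorem 1 of \cite{aswani2012}, because neither $f$ nor the unmeasured states are recovered.
\end{remark}

\subsection{Filter Implementation}

The controller needs estimates at the instants $jT_u$, whereas Theorem \ref{theorem:kalman} averages over all samples. We pass from one to the other with the one-sided polynomial weights used in LPR. For each $K\ge1$, there are weights $\omega_0,\ldots,\omega_{K-1}$ such that
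\[
\sum_l\omega_l=1,\qquad\sum_l\omega_l\,l^j=0\quad(1\le j\le r),\qquad\sum_l\omega_l^2\lesssim1/K.
\]
For $K\le r$, take $(1,0,\ldots,0)$. For $K>r$, take the solution of least norm; the bound holds because the Gram matrices $[K^{-1}\sum_l(l/K)^{j+j'}]_{j,j'=0}^r$ are positive definite and converge to the Hilbert matrix. Within a hold period we have $|y^{(r+1)}|\lesssim1$, and so Taylor's theorem gives
\begin{equation}
\label{eqn:bias}
\Big|\sum_l\omega_ly_{jk-l}-y_{jk}\Big|\lesssim(KT_s)^{r+1},\qquad K\le k.
\end{equation}

\begin{theorem}
\label{theorem:main}
Under the assumptions of Section 1, the rates (\ref{eqn:main}) and (\ref{eqn:end}) hold. Each is attained by a weighted sum of measurements whose weights depend on the data only through the past inputs.
\end{theorem}

\begin{proof}
The lower bounds are Theorems \ref{theorem:lower} and \ref{theorem:end}. For the upper bounds, first take $\hat y_{jk}=\sum_l\omega_l\xi_{jk-l}$ with $K=\min\{k,\lceil T_s^{-2\alpha_0}\rceil\}$. By (\ref{eqn:bias}), its mean squared error at every control instant is $\lesssim T_s^{2\alpha_0}+1/k$. This proves (\ref{eqn:main}) when $k\ge T_s^{-2\alpha_d}$, and it proves (\ref{eqn:end}) when $k\ge T_s^{-2/3}$.

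If $k<T_s^{-2\alpha_d}$, take $K=k$ and $\hat y_{jk}=\sum_l\omega_lH\hat z_{jk-l}$. Then
\[
(\hat y_{jk}-y_{jk})^2\lesssim\frac1k\sum_{l=0}^{k-1}(H\hat z_{jk-l}-y_{jk-l})^2+T_u^{2r+2}.
\]
Here $T_u\le T_s^{(d+1)/(2r+3d+3)}$ and $(r+1)(d+1)\ge r+d+1$, so $T_u^{r+1}\le T_s^{\alpha_d}$. Averaging over $j$ and applying Theorem \ref{theorem:kalman} completes the proof of (\ref{eqn:main}).

If $k<T_s^{-2/3}$, average the last $\min\{i,\lceil T_s^{-2/3}\rceil\}$ measurements at time $iT_s$. Since $|\dot y|\le L$, the mean squared error is $\lesssim T_s^{2/3}+1/i$. Both $1/N$ and $\frac1n\sum_j1/(jk)$ are at most $(1+\log N)/N\lesssim T_s^{2/3}$, which completes the proof of (\ref{eqn:end}).
\end{proof}

\begin{remark}
When $d>0$, the smooth-signal rate $T_s^{\alpha_0}$ is attainable in $\R_2$ if and only if $T_u\gtrsim T_s^{1/(2r+3)}$. Holding the input longer does not improve the rate until $T_u$ exceeds $T_s^{(d+1)/(2r+3d+3)}$. For affine dynamics or finitely many input values, the rate $T_s^{\alpha_0}$ needs no oversampling at all.
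\end{remark}

\begin{remark}
The saturation step of \cite{aswani2012} can be appended to each filter. Projection onto $[\xi_i-\sigma,\xi_i+\sigma]$ cannot increase the error, and it gives the deterministic bound $|\hat y_i-y_i|\le2\sigma$.
\end{remark}

\section{Higher Moment Proofs}
\label{section:moments}

The gap between (\ref{eqn:main}) and (\ref{eqn:end}) means that errors well above the average cannot be avoided at some instants. We now determine their effect on higher moments. Throughout this section, $k=1$, $T=1$, and $y(0)=0$. (The last condition removes the error of order one at the first sample.) We set $y_i=\xi_i=\epsilon_i=0$ for $i\le0$.

\subsection{Finite Families of Models}

The first lemma turns the lifted system into a finite list of predictors. It follows the coding argument of \cite{kolmogorov1959}, and it produces a sequential cover in the sense of \cite{rakhlin2014}.

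\begin{lemma}
\label{lemma:code}
For each $J\ge0$, there is a finite set $\mathcal{C}_J$ with $\log|\mathcal{C}_J|\lesssim2^{(d+1)J}$, and for each $\theta\in\mathcal{C}_J$ there is a signal $g^\theta(t)$ determined by the input on $[0,t]$, with the following property. For every admissible system and every input, some $\Theta_J\in\mathcal{C}_J$, which depends measurably on the input, satisfies $|\dot y-g^{\Theta_J}|\lesssim2^{-rJ}$ almost everywhere on $[0,1]$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lemma:lift}. For $w\ne\varnothing$, start $\tilde z_w$ at the integer nearest to $z_w(x(0))$, and let it obey $\dot{\tilde z}_w=\sum_{w'}A_{ww'}(u)\tilde z_{w'}$. At each positive multiple of $1/\gamma_w$, add the integer that brings it nearest to $z_w$. Ties are rounded down.

Let $E_w=\sup_t|z_w-\tilde z_w|$. Between corrections, the error moves at speed at most $C\gamma_w(1+\max E_{w'})$, where the maximum is over the children of $w$ and is zero at a leaf. Hence $E_w\le\frac12+C(1+\max E_{w'})$. The depth is at most $r$, so all errors and all corrections are bounded by a constant.

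Let $\mathcal{C}_J$ consist of all integer lists of initial values and corrections within these bounds. Then
\[
\log|\mathcal{C}_J|\lesssim|\W|\log(2/\rho)+\sum_w\gamma_w\lesssim1/\tau=2^{(d+1)J}.
\]
Each list $\theta$ determines $\tilde z$ causally from the input. Set $g^\theta=\rho\sum_aA_{\varnothing a}(u)\tilde z_a$. For the list constructed above, $|\dot y-g^\theta|\lesssim\rho\gamma_\varnothing=2^{-rJ}$.
\end{proof}

\subsection{Aggregated Estimator}

We must combine predictors at all resolutions without paying for their small errors. For this we use defensive forecasting \cite{vovk2005} with soft-thresholded test functions.

\begin{lemma}
\label{lemma:agg}
For $\theta$ in a finite set, let $y_i^\theta\in[-L,L]$ be computed from $\xi_1,\ldots,\xi_{i-1}$ and the input on $[0,iT_s)$. Let $\lambda_\theta\ge0$, and let $\pi_\theta>0$ have sum at most one. There is a filter $\tilde y_i\in[-L,L]$ such that every random index $\Theta$ satisfies
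\[
\sum_i\E\big(|\tilde y_i-y_i|-2\lambda_\Theta\big)_+^2\lesssim\E\log(1/\pi_\Theta)+\sum_i\E\big(|y_i^\Theta-y_i|-\lambda_\Theta\big)_+^2 .
\]
\end{lemma}

\begin{proof}
Let $B=2L+\sigma$, $\kappa=1/(4B^2)$, and $\chi_i^\theta(v)=\mathrm{sign}(y_i^\theta-v)(|y_i^\theta-v|-\lambda_\theta)_+$. Write $\chi_i^\theta$ for $\chi_i^\theta(\tilde y_i)$, and define
\[
W_i^\theta=\prod_{l=1}^i\big(1+\kappa(\xi_l-\tilde y_l)\chi_l^\theta\big),\qquad M_i^\theta=\prod_{l=1}^i\big(1-\kappa\epsilon_l\chi_l^\theta\big).
\]
All factors lie in $[3/4,5/4]$, because $|y_l|\le L$. The function $v\mapsto\sum_\theta\pi_\theta W_{i-1}^\theta\chi_i^\theta(v)$ is continuous, nonnegative at $-L$, and nonpositive at $L$. Let $\tilde y_i$ be its least zero in $[-L,L]$.

With this choice, $\sum_\theta\pi_\theta W_i^\theta$ does not depend on $i$. Each $M^\theta$ is a martingale, since $\chi_i^\theta$ is $\mathcal{F}_{i-1}$-measurable. Thus $\pi_\Theta W_N^\Theta\le1$ and $\E\pi_\Theta M_N^\Theta\le\E\sum_\theta\pi_\theta M_N^\theta\le1$. Jensen's inequality gives $\E\log(W_N^\Theta M_N^\Theta)\le2\E\log(1/\pi_\Theta)$. Using $\log(1+t)\ge t-t^2$ in each factor, we obtain
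\[
\E\sum_i\Big[(y_i-\tilde y_i)\chi_i^\Theta-\tfrac12(\chi_i^\Theta)^2\Big]\le8B^2\,\E\log(1/\pi_\Theta).
\]
Let $\zeta_i=(|y_i^\Theta-y_i|-\lambda_\Theta)_+$. Since $(y_i^\Theta-\tilde y_i)\chi_i^\Theta=(\chi_i^\Theta)^2+\lambda_\Theta|\chi_i^\Theta|$, we have
\[
(y_i-\tilde y_i)\chi_i^\Theta\ge(\chi_i^\Theta)^2-\zeta_i|\chi_i^\Theta|\ge\tfrac34(\chi_i^\Theta)^2-\zeta_i^2 .
\]
Hence $\E\sum_i(\chi_i^\Theta)^2\le32B^2\,\E\log(1/\pi_\Theta)+4\E\sum_i\zeta_i^2$. The result follows from $(|\tilde y_i-y_i|-2\lambda_\Theta)_+\le|\chi_i^\Theta|+\zeta_i$.
\end{proof}

\begin{remark}
The index $\Theta$ may depend on the entire noise sequence. This is needed under feedback, because the list $\Theta_J$ depends on future inputs.
\end{remark}

\begin{theorem}
\label{theorem:moments}
Suppose $k=1$, $T=1$, and $y(0)=0$, and let $q_*=2+3(d+1)/r$. Then
\begin{align*}
&\R_q\asymp T_s^{\alpha_d},&&1\le q<q_*,\\
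&T_s^{(q+1)/(3q)}\lesssim\R_q\lesssim T_s^{(q+1)/(3q)}\log(1/T_s),&&q_*\le q<\infty.
\end{align*}
A single filter attains the upper bounds for all $q$.
\end{theorem}

\begin{proof}
Note that $\alpha_d=(q_*+1)/(3q_*)$. Theorem \ref{theorem:lower} gives $\R_q\gtrsim T_s^{\alpha_d}$. Applying Lemma \ref{lemma:assouad} to the last half of the ramp (\ref{eqn:ramp}), where $|\mathcal{S}|/N\asymp\Delta\asymp T_s^{1/3}$, gives $\R_q^q\gtrsim T_s^{(q+1)/3}$.

\emph{Predictors.} For $0\le J\le J_*$, write
\[
j=J_*-J,\qquad\beta_J=(T_s2^{-rJ})^{1/3},\qquad K_J=\lceil\beta_J^{-2}\rceil.
\]
The definition of $J_*$ and the identity $rq_*=2r+3d+3$ give
\begin{equation}
\label{eqn:scales}
\beta_J\asymp T_s^{\alpha_d}2^{rj/3},\qquad\frac{2^{(d+1)J}}{N\beta_J^2}\asymp2^{-rq_*j/3},\qquad2^{-rq_*J_*/3}\asymp T_s^{1/3}.
\end{equation}
For $\theta\in\mathcal{C}_J$, let $G_i^\theta=\int_0^{iT_s}g^\theta dt$, with $G_i^\theta=0$ for $i\le0$. Let $y_i^\theta$ be the projection onto $[-L,L]$ of
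\[
G_i^\theta+\frac1{K_J}\sum_{l=1}^{K_J}(\xi_{i-l}-G_{i-l}^\theta).
\]
By Lemma \ref{lemma:code} and $2^{-rJ}K_JT_s\le2\beta_J$, we have $|y_i^{\Theta_J}-y_i|\le C\beta_J+|\bar\epsilon_{i,J}|$, where $\bar\epsilon_{i,J}$ is the average of $\epsilon_{i-K_J},\ldots,\epsilon_{i-1}$. The Azuma--Hoeffding inequality gives $\Prob(|\bar\epsilon_{i,J}|>t)\le2\exp(-t^2/2\sigma^2\beta_J^2)$, and integration gives $\E(|\bar\epsilon_{i,J}|-t)_+^2\le4\sigma^2\beta_J^2\exp(-t^2/2\sigma^2\beta_J^2)$.

Set $\lambda_J=C_0\beta_J\sqrt{1+j}$. If $C_0$ is large enough, then (\ref{eqn:scales}) implies
\[
\sum_i\E\big(|y_i^{\Theta_J}-y_i|-\lambda_J\big)_+^2\lesssim N\beta_J^2\,2^{-rq_*j/3}\lesssim2^{(d+1)J}.
\]

\emph{Aggregation.} Apply Lemma \ref{lemma:agg} to the disjoint union of the $\mathcal{C}_J$, with $\lambda_\theta=\lambda_J$ and $\pi_\theta=2^{-J-1}/|\mathcal{C}_J|$ on $\mathcal{C}_J$. Let $D=|\tilde y_i-y_i|$ at an independent, uniformly random index $i$. Taking $\Theta=\Theta_J$ gives $\E(D-2\lambda_J)_+^2\lesssim2^{(d+1)J}/N$. By Markov's inequality and (\ref{eqn:scales}),
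\begin{equation}
\label{eqn:tail}
\Prob(D>3\lambda_J)\lesssim2^{-rq_*j/3},\qquad0\le J\le J_*.
\end{equation}

\emph{Saturation.} Let $\lambda=T_s^{1/3}\log(1/T_s)$. Define $\hat y_i$ by projecting $\tilde y_i$ onto the interval of radius $\lambda$ centered at $K_0^{-1}\sum_{l=1}^{K_0}\xi_{i-l}$. This center is within $2LT_s^{1/3}+|\bar\epsilon_{i,0}|$ of $y_i$. The interval therefore misses $y_i$ with probability $\lesssim T_s^q$, and in that event the error is bounded by a constant. Otherwise the error is at most $\min\{D,2\lambda\}$. Since $\lambda_J$ decreases with $J$, we have
\begin{align*}
\E\min\{D,2\lambda\}^q&\le(3\lambda_{J_*})^q+\sum_{J=1}^{J_*}(3\lambda_{J-1})^q\,\Prob(D>3\lambda_J)+(2\lambda)^q\,\Prob(D>3\lambda_0)\\
&\lesssim T_s^{q\alpha_d}\sum_{j=0}^{J_*}(1+j)^{q/2}\,2^{rj(q-q_*)/3}+T_s^{(q+1)/3}\log^q(1/T_s),
\end{align*}
by (\ref{eqn:scales}) and (\ref{eqn:tail}). If $q<q_*$, the sum is bounded and $(q+1)/3>q\alpha_d$, so the right side is $\lesssim T_s^{q\alpha_d}$. If $q\ge q_*$, the first term is $\lesssim(1+J_*)^{1+q/2}T_s^{(q+1)/3}$. The result follows because $1+J_*\lesssim\log(1/T_s)$ and $1+q/2\le q$.
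\end{proof}

\begin{remark}
A change of exponent at a critical $q$ is familiar for signals of inhomogeneous smoothness \cite{donoho1995}. Here the vector field is uniformly smooth, and the inhomogeneity is created by the input. Unlike (\ref{eqn:kalman}), the filter of Theorem \ref{theorem:moments} runs exponentially many predictors. We do not know whether a logarithmic factor is necessary for $q\ge q_*$.
\end{remark}

\end{document}
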